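\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\xs}{x^\star}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{Asymptotic normality of stochastic algorithms\\ with infinitely many random truncations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known central limit theorems for the randomly truncated algorithm of Chen and Zhu rest on its almost sure convergence. For gains of order $n^{-\alpha}$ with $\alpha\le 1/2$, this convergence may fail and the algorithm may restart infinitely often. We prove that, under local second moment assumptions, the central limit theorem holds if and only if the iterates are tight. We then give an explicit condition for tightness, which links the gains, the moments of the noise, the growth of the problem and the radii of the truncation sets. For moments of order $p>2$ and in dimension at least two, the condition is necessary in the worst case. If the sets grow slowly enough, it holds for every $\alpha\in(0,1)$ with finite variances only.

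\noindent{\bf Key words:} stochastic approximation, central limit theorem, expanding truncations, slowly decreasing gains, heavy tails.
\end{abstract}

\section{Introduction}

The procedure of Robbins and Monro \cite{RM} approximates a zero $\xs$ of a function $u$ from noisy evaluations, through the recursion
\begin{equation}\label{eq:rm}
X_{n+1}=X_n-\gamma_{n+1}\big(u(X_n)+\delta M_{n+1}\big).
\end{equation}
It may explode when $u$ or the noise grows faster than linearly. The remedy of Chen and Zhu \cite{CZ} is to restart the recursion whenever it leaves a compact set, and to enlarge that set at each restart.

A central limit theorem (CLT) for the truncated algorithm is given by Chen \cite{Chen} under global conditions on the noise. Lelong \cite{L13} proved it under a local moment condition of order $p>2$, for $\gamma_n=\gamma(n+1)^{-\alpha}$ with $1/2<\alpha\le1$. Fort \cite{Fort}, extending Pelletier \cite{Pel}, covered Markovian noise and several targets. Zhang \cite{Zhang} treated the gain $1/n$ under a Lindeberg condition. All these results either assume almost sure convergence or work on the event of convergence. For the truncated algorithm they are applied by showing that the restarts eventually stop, after which the compact sets play no role.

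Gains that decrease more slowly have been studied mostly for \eqref{eq:rm} with globally Lipschitz coefficients. Lauand and Meyn \cite{LM} obtain almost sure convergence for all $\alpha\in(0,1)$ under strong integrability conditions. Nguyen et al.\ \cite{NNNM} show that, with $p$ moments, it is guaranteed exactly when $\alpha p>1$. Gaussian approximations under global stability conditions can be found in \cite{HWZM,KS} and, for constant gains and finite variances, in \cite{LW}. These works leave open the case where the coefficients grow fast, so that truncation is needed, and $\alpha p\le1$, so that the truncations may never stop.

We treat this case. First we remove almost sure convergence from the CLT: convergence in probability, or even tightness, is necessary and sufficient. This contains both theorems of \cite{L13}. Then we find out when tightness is guaranteed. In contrast with the range $\alpha>1/2$, the answer depends on the compact sets. For instance, suppose that they are balls of radii $(j+1)^b$ and that the problem has growth exponent $\kappa$ in the sense of Hypothesis (H4) below. If $p>2$ and the dimension is at least two, the CLT holds for all such problems if and only if
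\[
\alpha>\frac{\kappa}{(\kappa+1)p+1/b}.
\]

Section~\ref{sec:clt} contains the framework, the results and a comparison with earlier work. The proofs are in Section~\ref{sec:proofs}.

\section{A CLT without almost sure convergence}\label{sec:clt}

Let $u:\R^d\to\R^d$ be continuous. Let $(K_j)_{j\ge0}$ be compact sets with $K_j\subset\operatorname{int}K_{j+1}$ and $\bigcup_jK_j=\R^d$, so that every compact set lies in some $K_j$. Let $(\delta M_n)_{n\ge1}$ be martingale increments for a filtration $(\cF_n)$, and write $\E_n=\E(\cdot\mid\cF_n)$. Starting from a deterministic point $X_0$ and from $\sigma_0=0$, the algorithm is
\begin{equation}\label{eq:algo}
\begin{split}
Y_{n+1}&=X_n-\gamma_{n+1}\big(u(X_n)+\delta M_{n+1}\big),\\
(X_{n+1},\sigma_{n+1})&=
\begin{cases}
(Y_{n+1},\sigma_n)&\text{if }Y_{n+1}\in K_{\sigma_n},\\
(X_0,\sigma_n+1)&\text{otherwise.}
\end{cases}
\end{split}
\end{equation}
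We call $\sigma_n$ the \emph{level} at time $n$. We write $B(x,r)$ for a closed Euclidean ball and $A'$ for the transpose of $A$.

\subsection{Hypotheses}

\begin{description}
\item[(H1)] The positive sequence $(\gamma_n)_{n\ge0}$ is nonincreasing and tends to $0$, and $\gamma_{n+1}^{-1}-\gamma_n^{-1}\to2\beta\in[0,\infty)$. The function $u$ vanishes at $\xs$ and is differentiable there, with Jacobian $A$. The eigenvalues of $Q=A-\beta I$ have positive real parts.

\item[(H2)] For some $\eta>0$, the variables $|\delta M_{n+1}|^2\one_{\{|X_n-\xs|\le\eta\}}$ are uniformly integrable. There is a positive semidefinite matrix $\Sigma$ such that, for all $\varepsilon>0$,
\[
\lim_{\delta\to0}\ \limsup_{n}\ \P\Big(|X_n-\xs|\le\delta,\ \big\|\E_n(\delta M_{n+1}\delta M_{n+1}')-\Sigma\big\|>\varepsilon\Big)=0.
\]

\item[(H3)] For $x\ne\xs$, $(x-\xs)\cdot u(x)>0$. For all $q>0$, $\sup_n\E\big(|\delta M_{n+1}|^2\one_{\{|X_n|\le q\}}\big)<\infty$.
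\end{description}
The last hypothesis involves a number $p\ge2$ and an increasing bijection $\Lambda$ of $[1,\infty)$.
\begin{description}
\item[(H4)] There is a locally bounded measurable function $\varphi\ge0$ such that, for all $n$,
\[
\E_n|u(X_n)+\delta M_{n+1}|^p\le\varphi(X_n)^p\quad\text{a.s.}
\]
There are constants $c_0,C_0>0$ such that, for $|x|$ large enough,
\[
(x-\xs)\cdot u(x)\ge c_0\qquad\text{and}\qquad
\varphi(x)^2\le C_0\,\Lambda(|x|)\,(x-\xs)\cdot u(x).
\]
\end{description}

\begin{rem}
\begin{enumerate}
\item For $\gamma_n=\gamma(n+1)^{-\alpha}$, we have $\beta=0$ if $0<\alpha<1$ and $\beta=1/(2\gamma)$ if $\alpha=1$. Hypothesis (H1) also allows gains as slow as $1/\log(n+2)$.
\item The last inequality in (H4) measures the growth of the problem without restricting it. If the rest of (H4) holds, this inequality holds for some $\Lambda$. Up to a constant, $1/\Lambda(r)$ is a gain for which the drift dominates the second order terms up to radius $r$. For $u(x)=x+|x|^2x$ with additive i.i.d.\ noise in $L^p$, one can take $\Lambda(r)=r^2$.
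\item If $u$ is monotone, for example the gradient of a convex function, the lower bound $c_0$ follows from (H3).
\end{enumerate}
\end{rem}

\subsection{Main results}

Set
\[
\Delta_n=\frac{X_n-\xs}{\sqrt{\gamma_n}},\qquad V=\int_0^\infty e^{-Qt}\,\Sigma\,e^{-Q't}\,dt.
\]
We say that \emph{the CLT holds} if $\Delta_n$ converges in distribution to $\cN(0,V)$.

\paragraph{A necessary and sufficient condition}

\begin{thm}\label{thm:iff}
Under (H1) and (H2), the CLT holds if and only if $X_n\to\xs$ in probability. Under (H1)--(H3), it holds if and only if $(X_n)$ is tight.
\end{thm}

\paragraph{The admissible truncation sets for $0<\alpha<1$}

In the remaining statements, $\gamma_n=\gamma(n+1)^{-\alpha}$ with $\gamma>0$ and $0<\alpha<1$. Define
\[
r_n=\Lambda^{-1}\big((n+1)^\alpha\big),\qquad R_j=\max_{x\in K_j}|x|,\qquad H_j=\sum_{i<j}R_i^p,
\]
and
\begin{equation}\label{eq:theta}
\Theta_j=\sum_{n\ge0:\ r_n\le R_j}\frac{\gamma_n^p}{r_n^p+H_j}.
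\end{equation}
We call the sets $K_j$ \emph{round} if, for some $D\ge1$, $B(0,R_j/D)\subset K_j$ for all large $j$. Concentric balls and concentric cubes are round.

\begin{thm}\label{thm:suff}
Assume (H1)--(H4). The CLT holds in each of the following cases:
\begin{itemize}
\item[(a)] $\sum_n(\gamma_n/r_n)^p<\infty$, the sets $K_j$ being arbitrary;
\item[(b)] the sets $K_j$ are round and $\Theta_j\to0$.
\end{itemize}
\end{thm}

Neither numerical condition can be weakened.

\begin{thm}\label{thm:nec}
Let $d\ge2$ and $p>2$, and let $r^{-\varepsilon_0}\Lambda(r)$ be nondecreasing for some $\varepsilon_0>0$. Let $K_j=B(0,R_j)$ and $X_0=0$. If $\Theta_j\not\to0$, there are a linear function $u$ and a noise satisfying (H1)--(H4), with $\Sigma$ positive definite, for which $(X_n)$ is not tight. If $\sum_n(\gamma_n/r_n)^p=\infty$, there are radii for which $\Theta_j\not\to0$.
\end{thm}

\begin{cor}\label{cor}
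Let $K_j=B(0,R_j)$.
\begin{itemize}
\item[(i)] If $\log\Lambda(R_j)=o(\log j)$, then (H1)--(H4) imply the CLT for every $\alpha\in(0,1)$ and every $p\ge2$. Such radii exist for every $\Lambda$.
\item[(ii)] Let $\Lambda(r)=r^\kappa$ and $R_j=(j+1)^b$, with $\kappa,b>0$, and set
\[
\alpha_c=\frac{\kappa}{(\kappa+1)p+1/b}.
\]
If $\alpha>\alpha_c$, then (H1)--(H4) imply the CLT. If $\alpha\le\alpha_c$, $p>2$ and $d\ge2$, they do not.
\end{itemize}
\end{cor}

The noise used in Theorem~\ref{thm:nec} depends on the time and on the past. The exponent $\alpha_c$ is not due to this freedom, and it is also the correct exponent for $p=2$.

\begin{prop}\label{prop:iid}
In the setting of Corollary~\ref{cor}(ii), let $d=2$, $p\ge2$ and $\alpha<\alpha_c$. There are a smooth function $u$ and an i.i.d.\ sequence $(\delta M_n)$ satisfying (H1)--(H4) for which $(X_n)$ is not tight, whatever $X_0$.
\end{prop}

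\subsection{Discussion and comparison with earlier results}

The assumptions of \cite[Theorems 2.1 and 2.2]{L13} imply (H1) and (H2), and they imply almost sure convergence by \cite{L08}. Both theorems are therefore special cases of Theorem~\ref{thm:iff}. We do not need square summable gains, moments of order greater than two, the symmetry of $A$, or a lower bound on the distance from $\xs$ to $\partial K_j$. Nonsymmetric Jacobians already appear in \cite{Pel,Fort,Zhang}, and second moments suffice in \cite{Zhang} for the gain $1/n$. What is new with respect to these papers is that the paths need not converge. We do not consider Markovian noise, several targets, or the critical regimes of \cite{Zhang}.

Here is an example. Let $u(x)=\E U(x,Z)$ and $\delta M_{n+1}=U(X_n,Z_{n+1})-u(X_n)$, where the $Z_n$ are independent copies of $Z$. Suppose that $x\mapsto U(x,Z)$ is continuous from $\R^d$ to $L^2$, and that $u$ is the gradient of a convex function with a positive definite Hessian at its minimiser. Then (H1)--(H4) hold with $p=2$ and some $\Lambda$, and Corollary~\ref{cor}(i) gives one sequence of balls for which the CLT holds for all $\alpha\in(0,1)$. If the growth is polynomial, of unknown degree, one can take $R_j=\log(j+3)$. For $U(x,Z)=x+|x|^2x+Z$ with $Z$ centred, Theorem~\ref{thm:suff}(a) gives the CLT for arbitrary compact sets as soon as $\alpha>1/3$.

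In this last case, suppose that $\alpha<1/2$ and $\E|Z|^{1/\alpha}=\infty$. The Borel--Cantelli lemma gives $\limsup_n\gamma_n|Z_n|=\infty$ a.s., which is incompatible with a bounded level. Hence $\sigma_n\to\infty$ and $X_n=X_0$ infinitely often. If $X_0\ne\xs$, the event $\{X_n\to\xs\}$ has probability zero, although the CLT holds.

Several ideas used below come from earlier work. Kamal \cite{Kamal} showed that, for square summable gains, tightness of \eqref{eq:rm} implies almost sure convergence. Andrieu and Vihola \cite{AV} obtained almost sure stability for projections on deterministic expanding sets by relating the growth of the sets to the gains. The splitting of $\Delta_n$ into a martingale and a remainder is classical, and our localised $L^2$ bound is that of \cite[Lemma 3.1]{L13}, started at a time that moves with $n$. A projection device related to Lemma~\ref{lem:drift} is used in \cite{NNNM}, and Lemma~\ref{lem:max} is a weighted maximal inequality in the manner of Chow \cite{Chow}. The counterexamples exploit the instability of explicit schemes far from the origin, known from \cite{HJK}. The main new step is Lemma~\ref{lem:early}, which compares the number of truncations with a deterministic schedule.

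\section{Proofs of the main results}\label{sec:proofs}

We state five lemmas, deduce Theorems~\ref{thm:iff} and \ref{thm:suff} from them, and prove them in Section~\ref{sec:lemmas}. The remaining results are proved in Section~\ref{sec:sharp}. The letter $C$ denotes a constant that does not depend on the time indices and may change from line to line. We set $t_0=0$ and $t_n=\gamma_1+\dots+\gamma_n$. By (H1), $1/\gamma_n=O(n)$, so $t_n\to\infty$.

\subsection{Technical lemmas}

The first lemma localises the algorithm on a window $[m,n]$. The window is long enough for the starting point to be forgotten, and short enough for large jumps to be unlikely.

\begin{lemma}\label{lem:window}
Assume (H1). For large $n$, let $m=m(n)$ be the largest integer such that $t_n-t_m\ge\gamma_m^{-1/2}$. Then $m\to\infty$ and $\sum_{m<k\le n}\gamma_k^2\to0$.

Let $\langle\cdot,\cdot\rangle_o$ be a scalar product with norm $|\cdot|_o$, and let $O=\{x:|x-\xs|_o\le\delta\}$ with $\delta>0$. Assume that $\langle x-\xs,u(x)\rangle_o\ge0$ on $O$ and that $\sup_k\E(|\delta M_{k+1}|^2\one_{\{X_k\in O\}})<\infty$. For $m\le k\le n$, set
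\[
G_k=\{X_m,\dots,X_k\in O,\ \sigma_k=\sigma_m\}.
\]
Then $\P(G_n^c)\le\E\min\big(1,|X_m-\xs|_o^2/\delta^2\big)+o(1)$.
\end{lemma}

In the other four lemmas we assume (H1)--(H4) and $\gamma_n=\gamma(n+1)^{-\alpha}$ with $0<\alpha<1$. Put
\[
a=1+|X_0-\xs|,\qquad W(x)=\big((|x-\xs|-a)_+\big)^p.
\]
Since $W(X_0)=0$, we always have $W(X_n)\le W(Y_n)$. Fix $w_*\ge\max(1,|X_0|)$ such that $W(x)\ge(|x|/2)^p$ for $|x|\ge w_*$.

\begin{lemma}\label{lem:drift}
There are integers $k_0,n_0\ge1$ and constants $c,C>0$ with the following property. Set $\rho_n=r_{\lfloor n/k_0\rfloor}$. For $n\ge n_0$ we have $\rho_n\ge w_*$ and, on $\{|X_n|\le\rho_n\}$,
\[
\E_nW(Y_{n+1})\le W(X_n)-c\gamma_{n+1}\min(1,W(X_n))+C\gamma_{n+1}^p.
\]
\end{lemma}

\begin{lemma}\label{lem:max}
There is a constant $C_1$ with the following property. Let $(w_n)_{n\ge n_0}$ be deterministic and nondecreasing, with $w_*\le w_n\le\rho_n$. Let $T\ge n_0$ be a stopping time with $X_T=X_0$ on $\{T<\infty\}$. Set
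\[
\tau=\inf\{n>T:|Y_n|>w_n\},\qquad L=\sum_{T<n\le\tau}(\gamma_n/w_n)^p,
\]
with the convention $L=\infty$ if $\tau=\infty$. Then $\P(L\le h\mid\cF_T)\le C_1h$ for all $h>0$.
\end{lemma}

For round sets and large $j$, let
\[
T_j=\inf\{n:\sigma_n=j\},\qquad w_{j,n}=\min(R_j/D,\rho_n),\qquad
\tau_j=\inf\{n>T_j:|Y_n|>w_{j,n}\}.
\]
The next lemma says that a high level is unlikely to see a large excursion before its truncation set is contained in the region where Lemma~\ref{lem:drift} applies.

\begin{lemma}\label{lem:early}
If the sets $K_j$ are round and $\Theta_j\to0$, the events $E_j=\{\tau_j<\infty,\ \rho_{\tau_j}\le R_j\}$ satisfy $\P(E_j)\to0$.
\end{lemma}

\begin{lemma}\label{lem:return}
Let $S_{m,n}=\{|X_k|\le\rho_k\text{ for }m\le k\le n\}$. There are a constant $C$ and a sequence $\varepsilon_n\to0$ such that, for all $n>m\ge n_0$,
\[
\E\big(\min(1,W(X_n))\one_{S_{m,n}}\big)\le\frac{C\rho_m^p}{t_n-t_m}+\varepsilon_n.
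\]
\end{lemma}

We also use the martingale CLT in the following form (\cite[Corollary 3.1]{HH} with the Cram\'er--Wold device). For each $n$, let $(\xi_{n,k})_{k\le n}$ be square integrable $(\cF_k)$-martingale increments in $\R^d$. Suppose that, in probability, $\sum_k\E_{k-1}(\xi_{n,k}\xi_{n,k}')$ tends to a deterministic matrix $V$ and $\sum_k\E_{k-1}(|\xi_{n,k}|^2\one_{\{|\xi_{n,k}|>\varepsilon\}})\to0$ for all $\varepsilon>0$. Then $\sum_k\xi_{n,k}$ converges in distribution to $\cN(0,V)$.

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
The CLT implies convergence in probability, which implies tightness. We prove the two converse implications. In Steps 1 to 3 we assume that $X_n\to\xs$ in probability.

\medskip\noindent\emph{Step 1: localisation.}
Let $P$ be the positive definite solution of $Q'P+PQ=I$, and let $|x|_o^2=x'Px$. By (H1),
\[
A_k:=\sqrt{\gamma_{k-1}/\gamma_k}\,(I-\gamma_kA)=I-\gamma_kQ+o(\gamma_k).
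\]
Hence there is $\lambda>0$ such that $\|A_k\|_o\le1-2\lambda\gamma_k$ for large $k$. Let $\psi(x)=u(x)-A(x-\xs)$, and let $\chi(\delta)$ be the supremum of $|\psi(x)|_o/|x-\xs|_o$ over $0<|x-\xs|_o\le\delta$. Then $\chi(\delta)\to0$ as $\delta\to0$. Fix $\delta\le1$ so small that $\chi(\delta)\le\lambda/2$ and $O\subset B(\xs,\eta)$. For $x\in O$ and large $k$,
\begin{equation}\label{eq:contract}
\sqrt{\gamma_{k-1}/\gamma_k}\ |x-\xs-\gamma_ku(x)|_o\le(1-\lambda\gamma_k)|x-\xs|_o.
\end{equation}
In particular $\langle x-\xs,u(x)\rangle_o\ge0$ on $O$, and Lemma~\ref{lem:window} gives $\P(G_n)\to1$.

In Steps 1 and 2 the constants do not depend on $\delta$. Let $e_k=\E(|\Delta_k|_o^2\one_{G_k})$. For $k>m$ we have $G_k\subset G_{k-1}$, and $X_k=Y_k$ on $G_k$. So \eqref{eq:contract} and (H2) give $e_k\le(1-\lambda\gamma_k)e_{k-1}+C\gamma_k$. Since $e_m\le1/\gamma_m$,
\begin{equation}\label{eq:l2}
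e_k\le C+\gamma_m^{-1}e^{-\lambda(t_k-t_m)},\qquad m\le k\le n.
\end{equation}

\noindent\emph{Step 2: the remainder.}
Let $\Pi_{n,k}=A_n\cdots A_{k+1}$, with $\Pi_{n,n}=I$. Then $\|\Pi_{n,k}\|_o\le e^{-2\lambda(t_n-t_k)}$ for $m\le k\le n$. On $G_n$,
\begin{equation}\label{eq:decomp}
\Delta_n=\Pi_{n,m}\Delta_m-\sum_{k=m+1}^n\sqrt{\gamma_k}\,\Pi_{n,k}\psi(X_{k-1})\one_{G_{k-1}}-\sum_{k=m+1}^n\xi_{n,k},
\end{equation}
where $\xi_{n,k}=\sqrt{\gamma_k}\,\Pi_{n,k}\delta M_k\one_{G_{k-1}}$. By the choice of $m$,
\[
\gamma_m^{-1/2}e^{-\lambda(t_n-t_m)/2}\to0.
\]
So the first term in \eqref{eq:decomp} tends to $0$ uniformly on $G_n$. By \eqref{eq:l2} and Proposition~\ref{prop:steps}(ii), the $L^1$ norm of the second term is at most
\[
C\chi(\delta)\sum_{k=m+1}^n\gamma_ke^{-2\lambda(t_n-t_k)}\sqrt{e_{k-1}}
\le C\chi(\delta)\Big(1+\gamma_m^{-1/2}e^{-\lambda(t_n-t_m)/2}\Big).
\]

\noindent\emph{Step 3: the martingale.}
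The sums $\sum_{k=m+1}^n\gamma_k\|\Pi_{n,k}\|^2$ are bounded, and $|\xi_{n,k}|\le C\sqrt{\gamma_m}\,|\delta M_k|\one_{G_{k-1}}$. Uniform integrability therefore gives the Lindeberg condition, in $L^1$.

The matrices $\Sigma_k=\E_{k-1}(\delta M_k\delta M_k')\one_{\{|X_{k-1}-\xs|\le\eta\}}$ are uniformly integrable. By (H2) they tend to $\Sigma$ in probability, hence in $L^1$. Since $\P(G_n)\to1$,
\[
\max_{m<k\le n}\E\|\Sigma_k\one_{G_{k-1}}-\Sigma\|\to0.
\]
So $\sum_k\E_{k-1}(\xi_{n,k}\xi_{n,k}')-V_n\to0$ in $L^1$, where $V_n=\sum_{k=m+1}^n\gamma_k\Pi_{n,k}\Sigma\Pi_{n,k}'$. From $QV+VQ'=\Sigma$ we get $V=A_kVA_k'+\gamma_k\Sigma+o(\gamma_k)$. Iterating this identity gives $V=\Pi_{n,m}V\Pi_{n,m}'+V_n+o(1)$, so $V_n\to V$. Thus $\sum_k\xi_{n,k}$ converges in distribution to $\cN(0,V)$.

For a bounded $1$-Lipschitz function $f$, Steps 1 to 3 yield
\[
\limsup_n\Big|\E f(\Delta_n)-\int f\,d\cN(0,V)\Big|\le C\chi(\delta).
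\]
Letting $\delta\to0$ proves the CLT.

\medskip\noindent\emph{Step 4: from tightness to convergence in probability.}
Assume (H3) and that $(X_n)$ is tight. Fix $\varepsilon\in(0,1)$, and choose $q\ge1$ such that $\sup_n\P(|X_n-\xs|>q)\le\varepsilon$. Apply Lemma~\ref{lem:window} with the usual scalar product and $\delta=q/\sqrt\varepsilon$. This gives $\limsup_n\P(G_n^c)\le2\varepsilon$. By (H3) and compactness, there is $c'>0$ such that $2(x-\xs)\cdot u(x)\ge c'(|x-\xs|^2-\varepsilon)$ on $O$. Hence $f_k=\E(|X_k-\xs|^2\one_{G_k})$ satisfies
\[
f_k\le(1-c'\gamma_k)f_{k-1}+c'\gamma_k\varepsilon+C\gamma_k^2,\qquad m<k\le n.
\]
For large $n$ it follows that
\[
f_n\le\delta^2e^{-c'(t_n-t_m)}+\varepsilon+C\sum_{m<k\le n}\gamma_k^2=\varepsilon+o(1).
\]
So $\limsup_n\P(|X_n-\xs|>s)\le2\varepsilon+\varepsilon/s^2$ for all $s>0$, and $\varepsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
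Fix $\omega\ge1$. We now let $m=m(n)$ be the largest integer such that $t_n-t_m\ge\omega\rho_m^p$. By Proposition~\ref{prop:steps}(i), $m\to\infty$. It is enough to show that
\begin{equation}\label{eq:safe}
\P(S_{m,n})\to1.
\end{equation}
Indeed, Lemma~\ref{lem:return} then gives $\limsup_n\E\min(1,W(X_n))\le C/\omega$ for every $\omega$. So $(X_n)$ is tight, and Theorem~\ref{thm:iff} applies.

For $l\ge n_0$, let $T^{(l)}=\inf\{k>l:\sigma_k>\sigma_l\}$ be the first restart after time $l$. For $k\ge n_0$, the inequality $|X_k|>\rho_k$ forces $X_k\ne X_0$ and thus $X_k=Y_k$. So Lemma~\ref{lem:max} with $w_k=\rho_k$ gives, for $N>l$,
\begin{equation}\label{eq:after}
\P\big(\exists k\in[T^{(l)},N]:\ |X_k|>\rho_k\big)\le C_1\sum_{l<k\le N}(\gamma_k/\rho_k)^p.
\end{equation}

\noindent\emph{Case (a).}
We have $\sum_k(\gamma_k/\rho_k)^p\le k_0\sum_k(\gamma_k/r_k)^p<\infty$. On $\{\sigma_n\to\infty\}$, every $T^{(l)}$ is finite. Letting $N\to\infty$ and then $l\to\infty$ in \eqref{eq:after} shows that, a.s.\ on this event, $|X_k|\le\rho_k$ for all large $k$. The same holds on the complementary event, where $(X_k)$ is bounded. This proves \eqref{eq:safe}.

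\medskip\noindent\emph{Case (b).}
Let $j$ be the smallest integer with $R_j\ge\rho_m$. It tends to infinity with $n$. We claim that, outside $E_j$,
\[
|X_k|\le\rho_k\qquad\text{for }m\le k<T^{(m)}.
\]
Outside $E_j$ we have $\tau_j>m$. Roundness gives $\tau_j\le T_{j+1}$, so $\sigma_m\le j$. Suppose that $|X_k|>\rho_k$ for some $k\in[m,T^{(m)})$. Then $X_k=Y_k\in K_{\sigma_m}$, so $R_{\sigma_m}>\rho_k\ge\rho_m$ and therefore $\sigma_m=j$. As $X_k\ne X_0$, we have $k>T_j$. Hence $\tau_j\le k$ and $\rho_{\tau_j}\le\rho_k<R_j$, which means that $E_j$ occurs. This proves the claim.

By the claim, \eqref{eq:after} and Proposition~\ref{prop:steps}(i),
\[
\P(S_{m,n}^c)\le\P(E_j)+C_1\gamma_m^{p-1}\frac{t_n-t_m}{\rho_{m+1}^p}
\le\P(E_j)+C_1\gamma_m^{p-1}(\gamma_0+\omega).
\]
Lemma~\ref{lem:early} now gives \eqref{eq:safe}.
\end{proof}

\subsection{Proofs of the lemmas}\label{sec:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:window}}

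By Proposition~\ref{prop:steps}(i), $m\to\infty$ and
\[
\sum_{m<k\le n}\gamma_k^2\le\gamma_{m+1}\big(\gamma_{m+1}+\gamma_{m+1}^{-1/2}\big)\to0.
\]
Let $Z_m=|X_m-\xs|_o^2$, and $Z_k=|Y_k-\xs|_o^2$ for $k>m$. On $G_k$ we have $Z_k=|X_k-\xs|_o^2$. Expanding the square gives $\E((Z_{k+1}-Z_k)\one_{G_k})\le C\gamma_{k+1}^2$. Let $\nu$ be the first $k\in[m,n]$ for which $G_k$ fails, with $\nu=n$ if there is none. Summing over $k$,
\begin{equation}\label{eq:stop}
\E(Z_\nu\one_{G_m})\le\E(Z_m\one_{G_m})+o(1).
\end{equation}
Choose $j$ with $O\subset K_j$. On $G_m\setminus G_n$, either $Z_\nu>\delta^2$, or $Y_\nu$ belongs to $O$ and is rejected. In the second case $\sigma_m<j$ and $\sigma_\nu>\sigma_m$, so the sequence $\min(\sigma_k,j)$ changes after time $m$. This sequence is eventually constant, so the second case has probability $o(1)$. Markov's inequality and \eqref{eq:stop} give
\[
\P(G_n^c)\le\P(G_m^c)+\delta^{-2}\E(Z_m\one_{G_m})+o(1),
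\]
which is the stated bound.\qed

\subsubsection{Proof of Lemma~\ref{lem:drift}}

Write $x=X_n$, $s=\gamma_{n+1}$, $\varphi=\varphi(x)$ and
\[
g=(x-\xs)\cdot u(x),\qquad y=(|x-\xs|-a)_+.
\]
Let $z=y(x-\xs)/|x-\xs|$, with $z=0$ if $y=0$. Since $x-z\in B(\xs,a)$, we have $W(x+h)\le|z+h|^p$ for all $h\in\R^d$. If $y=0$, this gives $\E_nW(Y_{n+1})\le s^p\varphi^p\le Cs^p$, as required. If $y>0$, Proposition~\ref{prop:taylor} and (H4) give
\begin{equation}\label{eq:taylor}
\E_nW(Y_{n+1})\le y^p-ps\,y^{p-1}\frac{g}{|x-\xs|}+C_p\big(s^2y^{p-2}\varphi^2+s^p\varphi^p\big).
\end{equation}
Choose $a'\ge2a$ so that $|x-\xs|\ge a'$ implies $|x|\ge1$ and the last two inequalities of (H4).

Suppose first that $a<|x-\xs|\le a'$. Then $\varphi$ is bounded, and $g/|x-\xs|\ge c_1$ for a constant $c_1>0$. By separating the cases $y\ge C's$ and $y<C's$, with $C'$ large, we get
\[
C_ps^2y^{p-2}\varphi^2\le c_1sy^{p-1}+Cs^p.
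\]
The right-hand side of \eqref{eq:taylor} is thus at most $y^p-c_1sy^{p-1}+Cs^p$. This is enough, because $y^{p-1}\ge\min(1,y^p)$.

Suppose now that $|x-\xs|>a'$ and $|x|\le\rho_n$. Then $y\ge|x-\xs|/2\ge1$. For $n\ge k_0$,
\[
s\Lambda(\rho_n)=\gamma\Big(\frac{\lfloor n/k_0\rfloor+1}{n+2}\Big)^\alpha\le\gamma(2/k_0)^\alpha.
\]
Let $\varepsilon=\min(1/2,1/(4C_p))$, and choose $k_0$ such that $C_0\gamma(2/k_0)^\alpha\le\varepsilon$. Then $s\varphi^2\le\varepsilon g$. By Jensen's inequality $|u(X_n)|\le\varphi(X_n)$ a.s., so $g\le2y\varphi$ and therefore $s\varphi\le y$. The last term of \eqref{eq:taylor} is then at most
\[
2C_ps^2y^{p-2}\varphi^2\le\tfrac12\,s\,y^{p-2}g.
\]
The middle term is at most $-sy^{p-2}g$. Hence $\E_nW(Y_{n+1})\le y^p-c_0s/2$. It remains to choose $n_0\ge k_0$ with $\rho_{n_0}\ge w_*$.\qed

\subsubsection{Proof of Lemma~\ref{lem:max}}

We work on $\{T=l\}$ with $l$ finite. Set $Z_l=0$, and $Z_n=W(Y_n)/w_n^p$ for $n>l$. If $l\le n<\tau$, then $|X_n|\le w_n\le\rho_n$ and $W(X_n)\le w_n^pZ_n$. By Lemma~\ref{lem:drift} and the monotonicity of $(w_n)$,
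\[
\E_nZ_{n+1}\le Z_n+C(\gamma_{n+1}/w_{n+1})^p\qquad\text{on }\{n<\tau\}.
\]
Let $N\ge l$ be any integer with $\sum_{l<n\le N}(\gamma_n/w_n)^p\le h$. Then $\E_lZ_{\min(\tau,N)}\le Ch$. Since $Z_\tau\ge2^{-p}$ when $\tau$ is finite, we get $\P(\tau\le N\mid\cF_l)\le2^pCh$. The event $\{L\le h\}$ is the increasing union of the events $\{\tau\le N\}$ over these $N$.\qed

\subsubsection{Proof of Lemma~\ref{lem:early}}

Let $s_n=\sum_{k=0}^n\gamma_k^p$. Let $\widetilde\Theta_i$ be defined by \eqref{eq:theta} with $\rho_n$ in place of $r_n$. Since $\gamma_n\le\gamma_{\lfloor n/k_0\rfloor}$, we have $\widetilde\Theta_i\le k_0\Theta_i\to0$. Fix $\theta>0$. Choose $i_1\ge n_0$ such that, for all $i\ge i_1$,
\[
\widetilde\Theta_i\le\theta/2,\qquad\gamma_0^p\le\theta R_i^p,\qquad R_i/D\ge w_*,\qquad B(0,R_i/D)\subset K_i.
\]
By monotonicity of $(\rho_n)$, for $i\ge i_1$,
\begin{equation}\label{eq:star}
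\rho_n\le R_i\quad\Longrightarrow\quad s_n\le\frac\theta2\,(\rho_n^p+H_i).
\end{equation}

\noindent\emph{Step 1: a deterministic schedule.}
To each level $i\ge i_1$ we assign the set of times
\[
I_i=\{n:\ \theta H_i<s_n\le\theta H_{i+1}\}.
\]
It is an interval, possibly empty, and $\sum_{n\in I_i}\gamma_n^p\le\theta R_i^p+\gamma_0^p\le2\theta R_i^p$. If $n\in I_i$ and $\rho_n\le R_i$, then \eqref{eq:star} gives $H_i\le\rho_n^p$. So for all $n\in I_i$,
\[
\frac1{w_{i,n}^p}\le\frac{D^p}{R_i^p}+\frac{2}{\rho_n^p+H_i}\one_{\{\rho_n\le R_i\}}.
\]
With $h=6D^p\theta$, it follows that
\begin{equation}\label{eq:budget}
\sum_{n\in I_i}(\gamma_n/w_{i,n})^p\le2D^p\theta+2\widetilde\Theta_i\le h/2.
\end{equation}

\noindent\emph{Step 2: levels ahead of schedule.}
Call a level $i\ge i_1$ \emph{early} if $\tau_i<\infty$ and $s_{\tau_i}\le\theta H_{i+1}$. By \eqref{eq:star}, level $j$ is early on $E_j$. Let $L_i$ be the variable $L$ of Lemma~\ref{lem:max} for $T=T_i$ and $w_n=w_{i,n}$. That lemma applies because $T_i\ge i\ge n_0$. Since $\tau_i\le T_{i+1}$, the intervals $(T_i,\tau_i]$ are disjoint.

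Suppose that level $j$ is early. Let $l\in[i_1,j]$ be the smallest integer such that the levels $l,\dots,j$ are all early. Consider $i\in[l,j]$ and $n\in(T_i,\tau_i]$, so that $s_n\le\theta H_{i+1}$. If $s_n>\theta H_l$, then $n\in I_{i'}$ for some $i'\in[l,i]$, and $w_{i,n}\ge w_{i',n}$. By \eqref{eq:budget}, such times contribute at most $(j-l+1)h/2$ to $L_l+\dots+L_j$.

If $l>i_1$, there are no other times to consider. Indeed, $\tau_{l-1}\le T_l<\infty$ and level $l-1$ is not early, so $s_{T_l}>\theta H_l$. If $l=i_1$, the times with $s_n\le\theta H_{i_1}$ contribute at most $\theta H_{i_1}$, because $w_{i,n}\ge1$. This is at most $(j-i_1+1)h/2$ when $j$ is large. Hence, for all large $j$,
\begin{equation}\label{eq:union}
E_j\subset\bigcup_{k=1}^{j-i_1+1}\big\{L_{j-k+1}+\dots+L_j\le hk\big\}.
\end{equation}

\noindent\emph{Step 3: an exponential bound.}
By Lemma~\ref{lem:max},
\[
\E\big(e^{-L_i/h}\mid\cF_{T_i}\big)=\int_0^\infty e^{-v}\,\P(L_i\le hv\mid\cF_{T_i})\,dv\le C_1h.
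\]
The variable $L_i$ is $\cF_{T_{i+1}}$-measurable. By successive conditioning and Markov's inequality, the $k$th event in \eqref{eq:union} has probability at most $(eC_1h)^k$. Thus
\[
\limsup_j\P(E_j)\le\sum_{k\ge1}(6eC_1D^p\theta)^k,
\]
and the right-hand side tends to $0$ with $\theta$.\qed

\subsubsection{Proof of Lemma~\ref{lem:return}}

Let $c$ be as in Lemma~\ref{lem:drift}. For $m\le k\le n$, set
\[
v_k=1+c(t_n-t_k),\qquad Z_k=\min\big(1,W(X_k)/v_k\big)\one_{S_{m,k}}.
\]
Let $k<n$. On $S_{m,k}\cap\{W(X_k)<v_k\}$ we have $\min(1,W(X_k))\ge W(X_k)/v_k$. Since $v_{k+1}=v_k-c\gamma_{k+1}$, Lemma~\ref{lem:drift} gives on this event
\[
\E_kZ_{k+1}\le\frac{W(X_k)(1-c\gamma_{k+1}/v_k)+C\gamma_{k+1}^p}{v_{k+1}}=Z_k+\frac{C\gamma_{k+1}^p}{v_{k+1}}.
\]
Outside this event, $Z_{k+1}\le Z_k$. Therefore $\E Z_n\le\E Z_m+C\sum_{k=m+1}^n\gamma_k^p/v_k$. On $S_{m,m}$ we have $W(X_m)\le C\rho_m^p$, so $Z_m\le C\rho_m^p/(t_n-t_m)$. As $v_n=1$, Proposition~\ref{prop:steps}(iii) completes the proof.\qed

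\subsection{Sharpness of the conditions}\label{sec:sharp}

Replacing $(\gamma_n,u,\delta M_n)$ by $(\gamma_n/\gamma,\gamma u,\gamma\,\delta M_n)$ changes neither the iterates nor the validity of the hypotheses. We may therefore assume that $\gamma_n=(n+1)^{-\alpha}$.

\subsubsection{Proof of Theorem~\ref{thm:nec}}

Choose $\Gamma\ge1$ such that $3/\Gamma<\limsup_jΘ_j$. Take $u(x)=x$ and $\xs=0$. Let $e(x)$ be a unit vector orthogonal to $x$ that depends measurably on $x$.

\medskip\noindent\emph{Construction of the noise.}
We proceed by induction, in such a way that at each time either $|X_n|\le1$ or $|X_n|=r_n>1$. Each random choice below uses a fresh independent variable, and the signs are symmetric.
\begin{itemize}
\item If $|X_n|\le1$, set
\[
w=\min(r_{n+1},R_{\sigma_n}+2)>1,\qquad\pi_n=\min\big(1,\Gamma(\gamma_{n+1}/w)^p\big).
\]
With probability $1-\pi_n$, let $\delta M_{n+1}$ be uniform on the unit sphere, so that $|Y_{n+1}|\le1$. With probability $\pi_n$, let $\delta M_{n+1}=\pm v\,e(X_n)$, where $v\in[0,w/\gamma_{n+1}]$ is such that $|Y_{n+1}|=w$. We call this second outcome a \emph{launch}. If a launch is not truncated, then $w=r_{n+1}$.
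\item If $|X_n|=r_n>1$, let $\delta M_{n+1}=\pm v\,e(X_n)$, where $v\ge0$ is such that $|Y_{n+1}|=r_{n+1}$.
\end{itemize}

\noindent\emph{The hypotheses hold.}
The noise is conditionally symmetric. In the first case, $\E_n|\delta M_{n+1}|^p\le1+\Gamma$. The conditional covariance is $(1-\pi_n)I/d+\pi_nv^2e(X_n)e(X_n)'$. It tends to $I/d$ uniformly, because $\pi_n\le\Gamma\gamma_{n+1}^p$ and $\pi_nv^2\le\Gamma\gamma_{n+1}^{p-2}$. As $p>2$, (H2) holds with $\eta=1$.

The assumption on $\Lambda$ gives $r_{n+1}/r_n\le((n+2)/(n+1))^{\alpha/\varepsilon_0}\le1+C\gamma_{n+1}$. So, in the second case,
\[
v^2=\frac{r_{n+1}^2-(1-\gamma_{n+1})^2r_n^2}{\gamma_{n+1}^2}\le\frac{Cr_n^2}{\gamma_{n+1}}\le C\Lambda(|X_n|)\,|X_n|^2.
\]
This gives (H3) and (H4), and (H1) is clear.

\medskip\noindent\emph{The iterates are not tight.}
After a launch, the algorithm can return to the unit ball only through a truncation. There is thus at most one launch per level, so for every $i$,
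\[
\sum_n\E\big(\pi_n\one_{\{|X_n|\le1,\ \sigma_n=i\}}\big)\le1.
\]
Choose $n_1$ with $\Gamma\gamma_{n_1}^p\le1$. Using $w\le R_i+2$ at the levels $i<j$, and $w\le r_{n+1}$ at level $j$, we obtain for large $j$
\begin{gather*}
\sum_{n\ge n_1}\gamma_{n+1}^p\,\P(|X_n|\le1,\ \sigma_n<j)\le\frac1\Gamma\sum_{i<j}(R_i+2)^p\le\frac{2H_j}\Gamma,\\
\sum_{n\ge n_1}(\gamma_{n+1}/r_{n+1})^p\,\P(|X_n|\le1,\ \sigma_n=j)\le\frac1\Gamma.
\end{gather*}
Since $|Y_k|\le r_k$ for all $k$, we have $\sigma_n\le j$ whenever $r_n\le R_j$. The two bounds therefore give
\[
\sum_{n\ge n_1:\ r_{n+1}\le R_j}\frac{\gamma_{n+1}^p}{r_{n+1}^p+H_j}\,\P(|X_n|\le1)\le\frac3\Gamma.
\]
If $(X_n)$ were tight, we would have $\P(|X_n|\le1)\to1$, because $r_n\to\infty$. Any fixed finite set of terms of $\Theta_j$ tends to $0$, because $H_j\to\infty$. We would get $\limsup_j\Theta_j\le3/\Gamma$, contrary to the choice of $\Gamma$.

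Finally, if $\sum_n(\gamma_n/r_n)^p=\infty$, then $\sum_n\gamma_n^p/(r_n^p+H)=\infty$ for every $H\ge0$. Since $H_j$ depends only on $R_0,\dots,R_{j-1}$, we can choose $R_j\ge R_{j-1}+1$ recursively so that $\Theta_j\ge1$.\qed

\subsubsection{Proof of Corollary~\ref{cor}}

For large $j$, the inequality $r_n\le R_j$ means $n+1\le\Lambda(R_j)^{1/\alpha}$. Hence $\Theta_j\le C\Lambda(R_j)^{1/\alpha}/j$, and (i) follows from Theorem~\ref{thm:suff}(b). The radii $R_j=\Lambda^{-1}(\log(j+3))$ are always suitable.

In (ii), $H_j$ is of order $j^{bp+1}$, and $R_j^p=o(H_j)$. So $\Theta_j$ is of the order of
\[
j^{-bp-1}\sum_{1\le k\le(j+1)^{b\kappa/\alpha}}k^{-\alpha p}.
\]
If $\alpha p\ge1$, this tends to $0$, and $\alpha>\alpha_c$. If $\alpha p<1$, it is of order $j^{b\kappa(1/\alpha-p)-bp-1}$, which tends to $0$ exactly when $\alpha>\alpha_c$. Theorems~\ref{thm:suff}(b) and \ref{thm:nec} give the result.\qed

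\subsubsection{Proof of Proposition~\ref{prop:iid}}

Choose $q>p$ such that
\begin{equation}\label{eq:q}
(\kappa+1)q+1/b<\kappa/\alpha.
\end{equation}
Let the $\delta M_n$ be i.i.d.\ and rotation invariant, with $\P(|\delta M_n|>t)=t^{-q}$ for $t\ge1$. In this proof $a$ ranges over $\{20^k:k\ge1\}$. Take a smooth function $\ell\ge0$ that vanishes outside the intervals $[a/2,4a]$, is at most $a^{\kappa/2}$ on $[a/2,4a]$, and equals $a^{\kappa/2}$ on $[a,3a]$. Let $J$ be the rotation of angle $\pi/2$, and set
\[
u(x)=x+\ell(|x|)Jx.
\]
Then $u(x)=x$ on the unit ball, $x\cdot u(x)=|x|^2$, and $|u(x)|^2\le(1+(2|x|)^\kappa)|x|^2$. So (H1)--(H4) hold with $\xs=0$.

For large $a$, set
\[
N=\big\lfloor(a^\kappa/4)^{1/\alpha}/3\big\rfloor,\qquad\varpi=a^{-(\kappa+1)q}.
\]
For $N/2\le n\le2N$, the gain $s=\gamma_{n+1}$ satisfies $4\le sa^\kappa\le C$. By \eqref{eq:q}, $N\varpi/a^{1/b}\to\infty$. The constants below do not depend on $a$, and limits are taken as $a\to\infty$.

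\medskip\noindent\emph{Step 1: a trapping annulus.}
Let $y(x)$ be the distance from $|x|$ to $[2a,5a]$. We have
\[
|x-su(x)|=|x|\big((1-s)^2+s^2\ell(|x|)^2\big)^{1/2}.
\]
The last factor is at least $1+s$ for $|x|\in[a,3a]$, equals $1-s$ for $|x|\in[4a,6a]$, and is $1+O(s)$ for all $|x|\in[a,6a]$. Hence, for large $a$,
\[
y(x-su(x))\le(y(x)-sa)_+\qquad\text{whenever }y(x)<a.
\]
Let $f=\min(y,a)^{q+1}$, $z=(y(X_n)-sa)_+$ and $h=\min(s|\delta M_{n+1}|,a)$. Then $\E h\le Cs$ and $\E h^{q+1}\le(q+1)s^qa$. On $\{y(X_n)<a\}$ we have $f(X_n)\ge z^{q+1}+saz^q$ and
\[
f(Y_{n+1})\le(z+h)^{q+1}\le z^{q+1}+C(z^qh+h^{q+1}).
\]
For large $a$, it follows that on this event
\[
\E_nf(Y_{n+1})\le f(X_n)+C_2\,\varpi\,a^{q+1}
\]
for some constant $C_2$. Let $j$ be the smallest integer with $R_j\ge6a$, so that $j\le(6a)^{1/b}$. Let $M=\lfloor1/(2C_2\varpi)\rfloor$, so that $M\le N$ for large $a$. At a level at least $j$, no point with $y<a$ is truncated. Stop the process when $y(Y_i)$ first reaches $a$ and apply Markov's inequality. For $2N-M\le k\le2N$, this gives
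\begin{equation}\label{eq:stay}
\P\big(a<|X_i|<6a\text{ for }k\le i\le2N\mid\cF_k\big)\ge\tfrac12
\quad\text{on }\{y(X_k)=0,\ \sigma_k\ge j\}.
\end{equation}

\noindent\emph{Step 2: the annulus is reached.}
Suppose that $(X_n)$ is tight. By Theorem~\ref{thm:iff}, $\P(|X_n|\le1)\to1$. On $\{|X_n|\le1\}$, the norm $|Y_{n+1}|$ differs from $s|\delta M_{n+1}|$ by at most $1$. So there is $c_2>0$ such that, on this event and for $N/2\le n\le2N$, both $\{|Y_{n+1}|>6a\}$ and $\{y(Y_{n+1})=0\}$ have conditional probability at least $c_2\varpi$. The first of these causes a truncation if $\sigma_n<j$. Therefore
\[
j\ge\E\min(\sigma_N,j)\ge c_2\varpi\sum_{N/2\le n<N}\P(|X_n|\le1,\ \sigma_n<j)
\ge c_2\varpi\lfloor N/2\rfloor\big(\P(\sigma_N<j)-o(1)\big).
\]
Since $N\varpi/j\to\infty$, we get $\P(\sigma_N<j)\to0$.

The events
\[
\{|X_n|\le1\}\cap\{a<|X_i|<6a\text{ for }n<i\le2N\},\qquad2N-M\le n<2N,
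\]
are disjoint. By \eqref{eq:stay}, each has probability at least $(1-o(1))c_2\varpi/2$, uniformly in $n$. Hence $\P(|X_{2N}|>a)\ge c_2/(4C_2)-o(1)$, which contradicts tightness.\qed

\section{Conclusion}

The randomly truncated algorithm can be asymptotically normal while restarting infinitely often. Under (H1)--(H3), loss of tightness is the only obstruction, and the condition $\Theta_j\to0$ says how fast the truncation sets may grow if this is to be ruled out. The condition is necessary in the sense of a worst case over (H1)--(H4), so a particular problem may satisfy the CLT without it. We have not proved a converse in dimension one. For $p=2$ and $d=2$ we have identified the exponent $\alpha_c$, but not the behaviour at $\alpha=\alpha_c$.

\appendix
\section{Elementary estimates}

\begin{prop}\label{prop:steps}
Let $(\gamma_n)$ be positive and nonincreasing, with $t_n\to\infty$.
\begin{itemize}
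\item[(i)] Let $(a_k)$ be a positive sequence. For large $n$ there is a largest integer $m=m(n)$ such that $t_n-t_m\ge a_m$. It satisfies $m<n$, $m\to\infty$ and $t_n-t_m\le\gamma_{m+1}+a_{m+1}$.
\item[(ii)] For $\lambda>0$, $\sum_{k=1}^n\gamma_ke^{-\lambda(t_n-t_k)}\le e^{\lambda\gamma_0}/\lambda$.
\item[(iii)] If $\gamma_n=\gamma(n+1)^{-\alpha}$ with $0<\alpha<1$, then for $p\ge2$ and $c>0$,
\[
\sum_{k=1}^n\frac{\gamma_k^p}{1+c(t_n-t_k)}\to0.
\]
\end{itemize}
\end{prop}

\begin{proof}
(i) Every fixed integer satisfies the defining inequality for large $n$, and no integer $m\ge n$ does. By maximality, $t_n-t_{m+1}<a_{m+1}$.

(ii) The $k$th term is at most $e^{\lambda\gamma_0}\int_{t_{k-1}}^{t_k}e^{-\lambda(t_n-t)}dt$.

(iii) We have $t_n-t_k\ge(n-k)\gamma_n$ and $t_n\le Cn\gamma_n$. The terms with $k\le n/2$ thus sum to at most $Ct_n^{-1}\sum_{k\le n}\gamma_k^p$, which tends to $0$ because $\gamma_k\to0$. For $k>n/2$ we have $\gamma_k\le2\gamma_n$, so these terms sum to at most $C\gamma_n^{p-1}(1+\log n)$.
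\end{proof}

\begin{prop}\label{prop:taylor}
For $p\ge2$ there is a constant $C_p$ such that, for all $z,h\in\R^d$,
\[
|z+h|^p\le|z|^p+p|z|^{p-2}z\cdot h+C_p\big(|z|^{p-2}|h|^2+|h|^p\big).
\]
\end{prop}

\begin{proof}
The function $|\cdot|^p$ is of class $C^2$. On the segment $[z,z+h]$, its Hessian has norm at most $p(p-1)(|z|+|h|)^{p-2}$. Apply Taylor's formula.
\end{proof}

\end{document}
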